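# Dose–Response Curve Estimation: When the Oracle Mixing Weight Can Be Matched, and at What Price

Claude

*Autonomous unpublished manuscript*

**Summary.** A dose–response curve can be estimated by averaging a parametric and a nonparametric fit. Yuan and Yin (2011) showed that the weight minimizing the mean integrated squared error (MISE) tends to 1 under a correct model and to 0 under a wrong one. This oracle weight depends on the unknown curve, and we determine how well a weight computed from the data can do. We assume $n$ replicated binary responses, a probit- or logit-type model, and nondegenerate curves that the dose grid resolves. The nonparametric fit is a linear smoother with nonrandom tuning and growing degrees of freedom that does not oversmooth the model curves. We give a closed-form weight with the same two limits as the oracle. If the part of the smoothing bias orthogonal to the model scores is negligible, this weight attains the oracle MISE to first order, uniformly over correct and misspecified curves whose best-fitting parameter stays in the interior. Otherwise no weight does so. For nonnegative definite smoothers we also find exact constants, in terms of an explicit limit $\kappa$ assumed positive. Near an interior model curve the minimax regret is asymptotically $\kappa/n$. Staying within $\delta/n$ of the parametric MISE under the model raises it to $\{2+o(1)\}\kappa\log(1/\delta)/n$, as $n\to\infty$ and then $\delta\to0$.

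**Key words:** Dose–response curve; Minimax regret; Model misspecification; Oracle weight; Uniform efficiency; Weighted average.

## 1. Introduction

In a quantal bioassay, a subject given dose $x$ responds with probability $p(x)$, and the aim is to estimate the curve $p$. A probit or logit fit is precise if its form is right and inconsistent if it is not. A smoother needs no such form but converges more slowly. Averaging the two is a natural compromise, whose quality depends on the choice of the weight.

Olkin and Spiegelman (1987) used such an average for densities. Mays, Birch, and Starnes (2001) studied continuous responses, and Nottingham and Birch (2000) quantal responses. Yuan and Yin (2011) defined the weight on the parametric fit as the minimizer of the mean integrated squared error (MISE). Their Theorem 1 says that this weight tends to 1 if the model holds and to 0 if it fails. It concerns an oracle, because the weight is a function of $p$, and it treats one fixed curve at a time.

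Several data-driven weights have been analyzed. Fan and Ullah (1999) and Lee and Soleymani (2015) constructed mixtures that have the parametric rate under the model and remain consistent outside it. Mazo and Portier (2021) proved the two limits for a likelihood-based weight in density estimation. Lavancier and Rochet (2016) bounded the distance to the oracle by the error in estimating a mean squared error matrix. Chen and Lei (2025) obtained regret rates for shrinkage of many binomial proportions. Bellec (2018) proved oracle inequalities with leading constant one for affine estimators. Their remainder has the order $1/n$ of the parametric risk itself, so they do not give efficiency under the model. In the Gaussian sequence model, the penalized Stein rule of Cavalier and Tsybakov (2001) trades a slightly larger leading constant for a smaller remainder; Peng (2023) carried it over to nested linear models. That rule is the prototype of our weight and of the sufficiency half of our Theorem 1.

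We go beyond these results in two ways. First, we give a necessary and sufficient condition for some weight to attain the oracle MISE uniformly in the curve, and a closed-form weight that succeeds whenever any weight does. Second, for nonnegative definite smoothers we find the exact constants in the local minimax regret and in the regret that efficiency under the model requires. We do so by reducing the choice of a weight to the estimation of one nonnegative normal mean. The cost of estimating a normal mean well at one point was studied by Bickel (1983) and Brown and Low (1996), and Armstrong, Kline, and Sun (2024) developed related trade-offs for a scalar parameter under misspecification. Here the estimand is a curve and the misspecification has growing dimension.

Our results are for linear smoothers, and our lower bounds range over all weights for a given pair of fits. They also cover the variant of Mays et al. (2001) that smooths the parametric residuals, whose theory for binary outcomes Yuan and Yin left open.

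Section 2 defines the weight and states the results. Section 3 applies them to kernel smoothing, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Mixing with a Data-Driven Weight

### 2.1 *Setting*

At dose $x_j$, $j=1,\dots,k$, we observe $m_j\ge2$ Bernoulli$\{p(x_j)\}$ responses with mean $Y_j$. All $n=\sum m_j$ responses are independent, and the design may change with $n$. Error is integrated against a probability measure $\nu$, and the dose range is partitioned into cells $I_j\ni x_j$ with $\nu(I_j)=m_j/n$. For equal groups at equally spaced doses, $\nu$ can be uniform. For arbitrary doses, it can be the design measure.

Put $\langle f,g\rangle=n\int fg\,d\nu$ and $\|f\|^2=\langle f,f\rangle$. A *step function* is constant on each cell. We identify it with its coordinates in the orthonormal basis $e_j=m_j^{-1/2}1_{I_j}$. Let $\Pi$ be the orthogonal projection onto step functions. Let $\bar f$ and $Y$ be the step functions with values $f(x_j)$ and $Y_j$.

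The model is $p_\theta(x)=\Psi\{\theta^T\phi(x)\}$, $\theta\in\Theta$, with maximum likelihood fit $\hat p=p_{\hat\theta}$. The maximizer of the expected log-likelihood under $p$ is denoted by $\theta_p$. The smoother is a nonrandom linear operator $S=S\Pi$. Its degrees of freedom and symmetrized matrix are
$$d=\sum_j\|Se_j\|^2,\qquad A_{jl}=\tfrac12\{\langle e_j,Se_l\rangle+\langle e_l,Se_j\rangle\}.$$
We study the estimators
$$\hat p_\pi=\hat p+(1-\pi)D,\qquad D=SY-B\hat p,\qquad B\in\{I,S\}.\tag{1}$$
The choice $B=I$ gives Yuan and Yin's mixture $\pi\hat p+(1-\pi)SY$, and $B=S$ gives the residual variant. A *weight* is any real statistic $\hat\pi$. Write
$$L(\pi)=\|\hat p_\pi-p\|^2,\qquad R(\hat\pi,p)=\mathrm EL(\hat\pi),\qquad R^*(p)=\min_{0\le\pi\le1}R(\pi,p).$$
Thus $R$ is $n$ times the MISE and $R^*$ is the oracle risk. We call $R-R^*$ the *regret*.

The conditions below involve a fixed constant $C_0\ge1$.

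**(C1)** The set $\Theta$ is fixed, compact and convex, with nonempty interior. The link $\Psi:\mathbb R\to(0,1)$ has three continuous derivatives, $\Psi'>0$, and $\log\Psi$ and $\log(1-\Psi)$ have negative second derivatives. Also $|\phi|\le C_0$, and the eigenvalues of $n^{-1}\sum m_j\phi(x_j)\phi(x_j)^T$ are at least $1/C_0$.

**(C2)** The operator norm of $S$ is at most $C_0$.

**(C3)** As $n\to\infty$, we have $d\to\infty$, $d/n\to0$ and $\|\phi-\bar\phi\|\to0$. Also $|A_{jj}|\le C_0dm_j/n$. For all $\theta$, the bias $b_\theta=Sp_\theta-Bp_\theta$ satisfies $\sup_x|b_\theta(x)|\le C_0$ and $\|b_\theta\|^2\le C_0d$.

The probit and logit links satisfy (C1). The last bound in (C3) excludes oversmoothing of model curves, and it is automatic for $B=S$.

Let $\omega(p)=\|p-\bar p\|$, which is zero under the design measure. Let $\mathcal V(p)=\sum_jp(x_j)\{1-p(x_j)\}\|Se_j\|^2$ be the integrated variance of $SY$. Asymptotic statements refer to the class
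$$\mathcal P_n=\{p:\ 0\le p\le1,\ \ \omega(p)\le\omega_n,\ \ \mathcal V(p)\ge c_0d\}.$$
Here $\omega_n\to0$ is any sequence with $\omega_n\ge\sup_\theta\omega(p_\theta)$, and $c_0$ is any constant with $0<c_0<\inf p_\theta(1-p_\theta)$. The class contains the model. It requires only that the grid resolve the curve and that the responses not be almost deterministic.

### 2.2 *Penalized Weight*

Yuan and Yin approximate the oracle weight by a bootstrap stratified by dose, with the nonparametric estimate standing in for $p$. Let $\hat\pi_{\rm boot}$ be the result with infinitely many resamples. It does not inherit the conclusion of their theorem.

PROPOSITION 1: *Under (C1)–(C3) with $B=I$, $\hat\pi_{\rm boot}\le\frac12+o_P(1)$ uniformly over $\mathcal P_n$, and in particular when the model is correct.*

We therefore use another weight. With $\hat v_j=m_jY_j(1-Y_j)/(m_j-1)$ and $t\ge0$, define
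$$\hat U=\frac{\langle Y-\hat p,D\rangle-\sum_jA_{jj}\hat v_j}{\|D\|},\qquad \hat\pi_t=1-\min\left\{1,\frac{(\hat U-t)_+}{\|D\|}\right\}.\tag{2}$$
If $D=0$, put $\hat U=0$ and $\hat\pi_t=1$. This weight minimizes a criterion of the type of Mallows (1973) plus the penalty $2t\|\hat p_\pi-\hat p\|$. The numerator of $\hat U$ is a lack-of-fit statistic related to that of Härdle and Mammen (1993). We will need an oracle inequality of the familiar kind, with coefficient one on $t^2$.

PROPOSITION 2: *Under (C1) and (C2), there is a constant $C$ depending only on $\Psi$, $\Theta$ and $C_0$ such that, for all $n$, $p$ and $t\ge0$,*
$$R(\hat\pi_t,p)\le \mathrm E\min_{0\le\pi\le1}L(\pi)+\{t+\omega(p)+C\}^2\le R^*(p)+\{t+\omega(p)+C\}^2 .$$

Both propositions are proved in Appendix A.

### 2.3 *Uniform Efficiency*

Call a sequence of weights *uniformly efficient* if, for every compact subset $\Theta_0$ of the interior of $\Theta$,
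$$\limsup_{n\to\infty}\ \sup_{p\in\mathcal P_n:\ \theta_p\in\Theta_0}\frac{R(\hat\pi,p)}{R^*(p)}\le1 .$$
The supremum includes model curves, fixed misspecified curves, and curves that approach the model at any rate.

For a given $\theta$, let $v=\bar p_\theta(1-\bar p_\theta)$ and $V=\mathrm{diag}\{v(x_j)\}$. Let $z_\theta$ be the vector of step functions with values $\dot p_\theta(x_j)/v(x_j)$, where a dot denotes differentiation in $\theta$. These are the score functions, and $J=\langle vz_\theta,z_\theta^T\rangle$ is the Fisher information. Split the bias into its weighted projection on the scores and a remainder:
$$b_1=z_\theta^TJ^{-1}\langle vz_\theta,b_\theta\rangle,\qquad b_2=\Pi b_\theta-b_1 .$$
Then $\langle vb_2,z_\theta\rangle=0$. Put
$$M_\theta=\|b_\theta\|^2+\mathcal V(p_\theta),\qquad \beta_n(\theta)=\langle vb_2,b_2\rangle/M_\theta .$$

THEOREM 1: *Assume (C1)–(C3), and let $t=t_n\to\infty$ with $t^2=o(d)$.*

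*(a) If the model is correct, then $\Pr(\hat\pi_t=1)\to1$ and $R(\hat\pi_t,p_\theta)-R(1,p_\theta)\to0$, uniformly in $\theta\in\Theta$. Along any sequence $p\in\mathcal P_n$ with $R(0,p)/R(1,p)\to0$, the weight $\hat\pi_t$ tends to $0$ in probability.*

*(b) If $\beta_n\to0$ uniformly on compact subsets of the interior of $\Theta$, then $\hat\pi_t$ is uniformly efficient.*

*(c) Otherwise, no sequence of weights is uniformly efficient.*

Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C. Part (a) gives Yuan and Yin's two limits for a computable weight. Its second statement covers curves at a fixed distance from the model for which $\hat p_0$ is consistent in MISE. The two limits concern only the weight, so they remain available if $\hat\pi_t$ is used to mix $\hat p$ with any other nonparametric estimate.

The obstruction in (c) has a simple meaning. If $p$ departs from the model by order $n^{-1/2}$ in the direction $vb_2$, the oracle uses the smoothing bias to offset the model bias. The data cannot identify so small a departure.

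### 2.4 *Price of Efficiency*

Fix an interior point $\theta$, and let $\mathcal N_n(a)=\{p\in\mathcal P_n:\|p-p_\theta\|^2\le ad\}$. Define the local regret and the efficiency loss of a sequence of weights by
$$r(\hat\pi)=\lim_{a\downarrow0}\limsup_n\sup_{p\in\mathcal N_n(a)}\{R(\hat\pi,p)-R^*(p)\},$$
$$\ell(\hat\pi)=\lim_{a\downarrow0}\limsup_n\sup_{\theta':\,p_{\theta'}\in\mathcal N_n(a)}\{R(\hat\pi,p_{\theta'})-R(1,p_{\theta'})\}.$$
For a sequence of symmetric $k\times k$ matrices $H$, put
$$\kappa_H=\lim_n\frac{2\,\mathrm{tr}(VHVH)+\langle vb_2,b_2\rangle}{M_\theta}\tag{3}$$
when the limit exists, and write $\kappa=\kappa_A$. Call a sequence $F$ *compatible* with the smoother if it is nonnegative definite and
$$\|F\|=O(1),\qquad \max_jF_{jj}/m_j=O(d/n),\qquad \mathrm{tr}\{V(A-F)VF\}=o(d).$$
The choice $F=0$ is always compatible. So is $F=A$ when $A$ is nonnegative definite, as it is for projection smoothers and, under the design measure, for smoothing splines.

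THEOREM 2: *Assume (C1)–(C3), and let $Z$ be standard normal.*

*(a) If $\kappa$ exists, then for every fixed $t\ge0$,*
$$r(\hat\pi_t)\le\kappa+t^2,\qquad \ell(\hat\pi_t)=\mathrm E(\sqrt\kappa Z-t)_+^2 .$$

*(b) Let $F$ be compatible with $\kappa_F>0$. Every sequence of weights has $r(\hat\pi)\ge\kappa_F$. If $r(\hat\pi)$ is finite and $u=2+r(\hat\pi)/\kappa_F$, then*
$$\ell(\hat\pi)\ge\kappa_F\exp\left\{-u/2-\sqrt{8u\log(2u)}\right\}.$$

Part (a) is proved in Appendix B and part (b) in Appendix C. Since $\mathrm E(\sqrt\kappa Z-t)_+^2\le\kappa e^{-t^2/(2\kappa)}$, the two parts and Proposition 2 give the following matching bounds.

COROLLARY 1: *Assume (C1)–(C3) and $\kappa>0$. Suppose that $A$ is nonnegative definite or, more generally, that $\kappa_F=\kappa$ for some compatible $F$. Then the minimum of $r(\hat\pi)$ over all weights is $\kappa$, and $\hat\pi_0$ attains it. Moreover,*
$$\inf\{r(\hat\pi):\ell(\hat\pi)\le\delta\}=\{2+o(1)\}\,\kappa\log(1/\delta)\qquad(\delta\to0).\tag{4}$$
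*Relation (4) also holds with $r$ replaced by the global regret $\limsup_n\sup_{\mathcal P_n}(R-R^*)$. In both cases it is attained by $\hat\pi_t$ with $t^2=2\kappa\log(\kappa/\delta)$.*

Under these conditions, no weight combines full efficiency under the model with an $O(1/n)$ remainder in the MISE. This parallels the unbounded risk of sparse estimators in fixed dimension (Leeb and Pötscher, 2008). It is consistent with Theorem 1(b), under which the regret diverges only where the oracle risk diverges faster.

## 3. Application to Kernel Smoothing

Take a probit or logit model with $\phi(x)=(1,x)^T$, equally spaced doses on $[0,1]$, a fixed group size, and uniform $\nu$. The estimate of Müller and Schmitt (1988) has the form $Sf(x)=\int K_h(x,y)\,\Pi f(y)\,dy$. For $h\le x\le1-h$, let $K_h(x,y)=h^{-1}K\{(x-y)/h\}$, where $K$ is a symmetric Lipschitz density supported on $[-1,1]$. Near the ends, use boundary kernels that reproduce linear functions, are bounded by $C/h$, and vanish for $|x-y|>Ch$. Let $h\to0$, $nh\to\infty$ and $nh^5=O(1)$.

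The Schur test gives (C2). With $v_\theta=p_\theta(1-p_\theta)$, Riemann sums give $A_{jj}=O\{1/(kh)\}$ and
$$hd\to\int K^2,\qquad \frac{\mathcal V(p_\theta)}d\to\int v_\theta,\qquad \frac{\mathrm{tr}(VAVA)}d\to\int v_\theta^2 .$$
Taylor's theorem gives $\sup|b_\theta|=O(h^2+1/n)$, so (C3) holds. With $\omega_n=n^{-1/4}$, the class $\mathcal P_n$ eventually contains any given Lipschitz curve with $\int p(1-p)>c_0$.

### 3.1 *Undersmoothing and Residual Smoothing*

If $nh^5\to0$ or $B=S$, then $\beta_n\to0$ uniformly, and the weight of Theorem 1 is uniformly efficient. The constant in (3) is
$$\kappa=2\int v_\theta^2\Big/\int v_\theta\ \le\ \tfrac12,$$
whatever the kernel and bandwidth.

### 3.2 *Bandwidths of Order $n^{-1/5}$*

If $B=I$ and $h\asymp n^{-1/5}$, then $b_\theta/h^2$ converges in $L^2(\nu)$ to a positive multiple of $p_\theta''$. For a nonzero slope, $p_\theta''$ is not a combination of the score functions. For the logit link the scores are linear and $p_\theta''$ is not. For the probit link, such a combination would make the analytic function $y\Phi(y)\{1-\Phi(y)\}$ linear. Hence $\liminf\beta_n(\theta)>0$, and no weight is uniformly efficient.

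### 3.3 *Choice of Kernel*

Let $K_0$ be a compactly supported, Lipschitz, positive definite function with $\int KK_0=\int K_0^2$. The same Riemann sums show that $F_{jl}=(kh)^{-1}K_0\{(x_j-x_l)/h\}$ is compatible, and that $\kappa_F\ge\kappa\int K_0^2/\int K^2$ when $nh^5$ converges. If $K$ is positive definite, as the triangular kernel is, we take $K_0=K$ and Corollary 1 applies. For the Epanechnikov kernel, $K_0(y)=\frac{15}{16}(1-|y|)_+$ gives $\kappa_F\ge\frac{125}{128}\kappa$, so the constants are determined to within a factor $128/125$.

## 4. Conclusions

Under (C1)–(C3), the two limits of the oracle weight can be reproduced from the data. Whether its risk can be reproduced uniformly depends only on the part of the smoothing bias that the model cannot absorb. When that part is negligible the weight (2) succeeds, and smoothing the residuals always makes it so. For nonnegative definite smoothers, the same family of weights trades efficiency against regret with the optimal leading constant.

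We have not treated data-driven bandwidths, dose-dependent weights, or asymptotics with a fixed number of doses. The best choice of $t$ in small studies would need numerical work.

## Appendix A: Finite-Sample Bounds

Below, $C$ and $c$ are positive constants that do not depend on $n$ or $p$. Let $\varepsilon=Y-\bar p$. Its coordinates $\xi_j$ are independent, with variances $\sigma_j=p(x_j)\{1-p(x_j)\}$. Put
$$q=p_{\theta_p},\qquad \eta=\hat p-q,\qquad f=S\bar p-Bq,\qquad M=1+\|f\|^2+\mathcal V(p),$$
so that $D=f+S\varepsilon-B\eta$.

Let $\varepsilon_i$ be the centered response of subject $i$. For a function $g$, $\langle\varepsilon,g\rangle$ is a linear form in the $\varepsilon_i$. Its coefficients are the values of $\Pi g$, and their squares sum to at most $\|g\|^2$.

For a symmetric matrix $H$, let $Q_H(\varepsilon)=\sum_{i\ne i'}a_{ii'}\varepsilon_i\varepsilon_{i'}$. Here $a_{ii'}=H_{jl}/\sqrt{m_jm_l}$ for subjects at different doses $x_j,x_l$, and $a_{ii'}=H_{jj}/(m_j-1)$ for two subjects at $x_j$. Direct calculation gives
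$$Q_H(\varepsilon)=\xi^TH\xi-\sum_jH_{jj}\hat v_j,\qquad \mathrm{var}\,Q_H=2\sum_{j,l}H_{jl}^2\sigma_j\sigma_l+2\sum_j\frac{H_{jj}^2\sigma_j^2}{m_j-1}.\tag{A.1}$$
The zero-diagonal matrix $(a_{ii'})$ has operator norm at most $3\|H\|$, and $\sum a_{ii'}^2\le2\,\mathrm{tr}H^2$. Note also that $\mathrm{tr}A^2\le d$.

We use the inequality of Whittle (1960). A linear or zero-diagonal quadratic form in independent centered variables bounded by 1 has fourth moment at most an absolute constant times the square of the sum of its squared coefficients.

Finally, put
$$\Delta=\langle\varepsilon,D\rangle-\sum_jA_{jj}\hat v_j=\Delta_0-\langle\varepsilon,B\eta\rangle,\qquad \Delta_0=\langle\varepsilon,f\rangle+Q_A(\varepsilon).$$

LEMMA 1: *Under (C1) and (C2), for every $p$ and every nonrandom operator $H$ of norm at most $C_0$,*
$$\mathrm E\|\eta\|^4\le C,\quad \mathrm E\langle\varepsilon,H\eta\rangle^2\le C,\quad \mathrm E\Delta^2\le CM,\quad \mathrm E(\|D\|-\sqrt M)^2\le C.$$

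*Proof.* For a step function $y$ with values in $[0,1]$, the log-likelihood with data $y$ has gradient $\psi(\theta,y)=\langle y-\bar p_\theta,z_\theta\rangle$. By (C1), its Hessian is at most $-cnI$. Let $\theta$ and $\theta'$ be the maximizers over $\Theta$ for $y$ and $y'$. Strong concavity and the two first-order conditions give
$$cn|\theta'-\theta|^2\le\{\psi(\theta,y')-\psi(\theta',y')\}^T(\theta'-\theta)\le\{\psi(\theta,y')-\psi(\theta,y)\}^T(\theta'-\theta).$$
Hence
$$|\theta'-\theta|\le Cn^{-1}|\langle y'-y,z_\theta\rangle|.\tag{A.2}$$
Taking $y=\bar p$ and $y'=Y$ gives $\mathrm E|\hat\theta-\theta_p|^4\le Cn^{-2}$, and so the first bound. Since $\|\varepsilon\|^2\le n$, Taylor's theorem gives
$$|\langle\varepsilon,H\eta\rangle|\le|\langle\varepsilon,H\dot p_{\theta_p}\rangle|\,|\hat\theta-\theta_p|+Cn|\hat\theta-\theta_p|^2 .$$
The second bound follows by the Cauchy–Schwarz inequality. By (A.1), $\mathrm{var}\,Q_A\le4\sum_{j,l}\langle e_j,Se_l\rangle^2\sigma_j\sigma_l\le\mathcal V(p)$, which gives the third.

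For the fourth, let $X=\|f+S\varepsilon\|$, so that $\mathrm EX^2=M-1$, and let $G=S^*S$. Since $\mathrm E\xi_j^4\le2\sigma_j$,
$$\mathrm{var}(\xi^TG\xi)\le2\sum_j\sigma_j(G^2)_{jj}\le2C_0^2\mathcal V(p).$$
Also $\mathrm{var}\langle f,S\varepsilon\rangle\le C\|f\|^2$. Thus $\mathrm E(X-\sqrt M)^2\le\mathrm E(X^2-M)^2/M\le C$. It remains to note that $|\|D\|-X|\le C_0\|\eta\|$. ∎

*Proof of Proposition 2.* Let $U=\langle p-\hat p,D\rangle/\|D\|$, with $U=0$ if $D=0$. For every real $\pi$,
$$L(\pi)=L(1)-U^2+(s-U)^2,\qquad s=(1-\pi)\|D\|.\tag{A.3}$$
If $D\ne0$, then
$$\hat U-U=\{\Delta+\langle\bar p-p,D\rangle\}/\|D\|.\tag{A.4}$$
The number $\hat s=(1-\hat\pi_t)\|D\|$ is the projection of $\hat U-t$ onto $[0,\|D\|]$. So for $s$ in that interval,
$$(\hat s-U)^2-(s-U)^2=2(\hat s-s)(\hat s-U)-(\hat s-s)^2\le2(\hat s-s)(\hat U-t-U)-(\hat s-s)^2 .$$
Let $\mathcal E=\{\|D\|\ge\sqrt M/2\}$. On $\mathcal E$, bound the right side by $(\hat U-t-U)^2$. On $\mathcal E^c$, use $|\hat s-s|\le\|D\|$ in the term containing $\Delta$. This gives
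$$L(\hat\pi_t)-\min_{[0,1]}L\le G_t:=\{t+\omega(p)+2|\Delta|/\sqrt M\}^2+2|\Delta|1_{\mathcal E^c}.\tag{A.5}$$
By Lemma 1, $\Pr(\mathcal E^c)\le C/M$ and $\mathrm E\Delta^2\le CM$. Therefore $\mathrm EG_t\le\{t+\omega(p)+C\}^2$. ∎

Two further facts will be used. First, $L$ is convex and $\hat\pi_0\le\hat\pi_t\le1$, so
$$L(\hat\pi_t)-L(1)\le G_01\{\hat U>t\}.\tag{A.6}$$
Second, under (C3) and for fixed $t$, $G_t$ is uniformly integrable along every sequence $p\in\mathcal P_n$. Indeed, $M\ge c_0d\to\infty$, and Whittle's inequality gives $\mathrm E\Delta_0^4\le CM^2$. Thus $\Delta^2/M$ is uniformly integrable, and Hölder's inequality gives $\mathrm E|\Delta|1_{\mathcal E^c}\le CM^{-1/4}\to0$.

*Proof of Proposition 1.* Resampling within doses is sampling from the curve $Y$. We mark resampled quantities with a star. The bootstrap bias of $SY^*$ relative to $SY$ is zero, so formula (3) of Yuan and Yin becomes
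$$\hat\pi_{\rm boot}=\mathrm E^*\langle S\varepsilon^*,D^*\rangle/\mathrm E^*\|D^*\|^2,\qquad D^*=D+S\varepsilon^*-\eta^* .$$
Apply Lemma 1 to the curve $Y$. The numerator is $\mathcal V(Y)+O(1)$, and the square root of the denominator is $\{\|D\|^2+\mathcal V(Y)\}^{1/2}+O(1)$. Now $\mathrm E\mathcal V(Y)\le\mathcal V(p)$ and $\mathrm{var}\,\mathcal V(Y)\le\sum\|Se_j\|^4\le Cd$. Lemma 1 also gives $\|D\|^2\ge\{1-o_P(1)\}\mathcal V(p)$. Since $\mathcal V(p)\ge c_0d\to\infty$, the claim follows. ∎

## Appendix B: Local Expansion and Upper Bounds

Assume (C1)–(C3) from now on. We first record a central limit theorem of a standard type (see Rotar', 1979).

LEMMA 2: *Let $T=\sum_{i\ne i'}a_{ii'}\varepsilon_i\varepsilon_{i'}+\sum_ic_i\varepsilon_i$, with $(a_{ii'})$ symmetric and zero on the diagonal. Suppose that $\sum a_{ii'}^2+\sum c_i^2=O(1)$, that $\max|c_i|$ and the operator norm of $(a_{ii'})$ tend to zero, and that $\mathrm{var}\,T\to\sigma^2$. Then $T\to N(0,\sigma^2)$ in distribution.*

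*Proof.* Replace the $\varepsilon_i$ one at a time by independent normal variables with the same variances. As $T$ is affine in each variable, step $i$ changes its characteristic function at a fixed point by $O(\iota_i^{3/2})$, where $\iota_i=c_i^2+\sum_{i'}a_{ii'}^2$. The total change vanishes because $\max\iota_i\to0$ and $\sum\iota_i=O(1)$. After a rotation, the Gaussian version is $\sum\{\lambda_i(Z_i^2-1)+c_i'Z_i\}$, with independent standard normal $Z_i$ and $\max|\lambda_i|\to0$. Its log characteristic function at $y$ is $-\frac12y^2\sum(2\lambda_i^2+c_i'^2)+o(1)$. ∎

Let $\theta=\theta_n$ stay in a compact subset of the interior of $\Theta$, and write $b=b_\theta$ and $z=z_\theta$. Then $M_\theta\asymp d$, and $b_1,b_2$ are uniformly bounded with norms $O(\sqrt d)$. Call a sequence $p\in\mathcal P_n$ *local* if $\|p-p_\theta\|^2=o(d)$. For $H=A$ or a compatible $F$, define
$$\mu=\frac{\langle p-q,f\rangle}{\sqrt M},\qquad Z_H=\frac{Q_H(\varepsilon)+\langle\varepsilon,b_2\rangle}{\sqrt{M_\theta}},\qquad W=\frac{\langle\varepsilon,b_1\rangle}{\sqrt{M_\theta}} .$$
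We pass freely to subsequences, so we may assume that $\kappa_H$ and $\gamma=\lim\langle vb_1,b_1\rangle/M_\theta$ exist. Write $\mu_-=\max(-\mu,0)$.

LEMMA 3: *Along every local sequence:*

*(i) $(Z_H,W)\to N\{0,\mathrm{diag}(\kappa_H,\gamma)\}$ in distribution, and $\mathrm EW^2\to\gamma$;*

*(ii) $R(1,p)\ge c(1+\|p-q\|^2)$ for large $n$;*

*(iii) $\mathrm E(U-\mu+W)^2\to0$ and $\hat U=\mu+Z_A+o_P(1)$;*

*(iv) $\min_{0\le w\le1}\{\mathrm E(w\|D\|-U)^2\}^{1/2}=(\mu_-^2+\gamma)^{1/2}+o(1)$.*

*Proof.* Apply (A.2) with $y=\bar p_\theta$ and $y'=\bar p$. It shows that $\theta_p-\theta\to0$ and that $\|p-q\|$ and $\|f-b\|$ are $o(\sqrt d)$. In particular $|\mu|\le\|p-q\|=o(\sqrt d)$.

(i) If $\sum a_j^2/m_j=O(d)$, then
$$\sum_j|\sigma_j-v(x_j)|\,|a_j|\le\|\bar p-\bar p_\theta\|\Big(\sum_ja_j^2/m_j\Big)^{1/2}=o(d).$$
With $a_j=\|Se_j\|^2$, this gives $M/M_\theta\to1$. Next take $a_j=(H^2)_{jj}$, and $a_j=m_jb_i(x_j)b_{i'}(x_j)$ for $i,i'\in\{1,2\}$. It follows that $\sigma_j$ can be replaced by $v(x_j)$ in the covariance of $(Z_H,W)$, with error $o(1)$. The last term in (A.1) is $O(d^2/n)=o(d)$, the form $Q_H$ is uncorrelated with linear forms, and $\langle vb_1,b_2\rangle=0$. Lemma 2, applied to linear combinations, proves (i).

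(ii) With probability tending to one, $\hat\theta$ and $\theta_p$ are interior. Then $\psi(\hat\theta,Y)=0$ and $\psi(\theta_p,Y)=\langle\varepsilon,z_{\theta_p}\rangle=\langle\varepsilon,z\rangle+o_P(\sqrt n)$. The Hessian is $Cn$-Lipschitz, and at $\theta$ it equals $-J+\langle Y-\bar p_\theta,\dot z_\theta\rangle=-J+o_P(n)$. Hence $\hat\theta-\theta_p=J^{-1}\langle\varepsilon,z\rangle+o_P(n^{-1/2})$. Fourth moments are bounded, so
$$\mathrm E\|\eta-\eta_0\|^2\to0,\qquad \eta_0=vz^TJ^{-1}\langle\varepsilon,z\rangle .$$
We have $\mathrm E\eta_0=0$, and $\mathrm E\|\eta_0\|^2\ge c$ because $\mathrm{var}\langle\varepsilon,z\rangle=J+o(n)$. This proves (ii).

(iii) We use the identity
$$\|D\|(U-\mu)=\langle p-q,S\varepsilon-B\eta\rangle+\mu(\sqrt M-\|D\|)-\langle\eta,D\rangle .$$
By Lemma 1, the first two terms have second moments $O(\|p-q\|^2)=o(d)$. Also $\langle\eta,D-b\rangle=o_P(\sqrt d)$ by Lemma 1, and $\langle\eta_0,b\rangle=\langle\varepsilon,b_1\rangle$. So $\langle\eta,D\rangle/\|D\|-W\to0$ in probability. This difference is bounded by $\|\eta\|+|W|$, which has bounded fourth moment. Thus $\mathrm E(U-\mu+W)^21_{\mathcal E}\to0$.

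On $\mathcal E^c$, use $|U-\mu+W|\le2\|p-q\|+\|\eta\|+|W|$ and $\Pr(\mathcal E^c)\le C/d$. Finally, (A.4) gives $\hat U-U=Z_A+W+o_P(1)$.

(iv) By (iii) and Lemma 1, uniformly in $w\in[0,1]$,
$$\{\mathrm E(w\|D\|-U)^2\}^{1/2}=\{(w\sqrt M-\mu)^2+\gamma\}^{1/2}+O(w)+o(1).$$
Since $\mu=o(\sqrt M)$, the left side and the leading term on the right are both minimized at points $w=o(1)$. This proves (iv). ∎

By (A.3), every weight satisfies, with $\hat s=(1-\hat\pi)\|D\|$,
$$R(\hat\pi,p)-R^*(p)=\mathrm E(\hat s-U)^2-\min_{0\le w\le1}\mathrm E(w\|D\|-U)^2 .\tag{B.1}$$
Taking $\hat\pi=1$ and using Lemma 3, we obtain along local sequences
$$0\le R(1,p)-R^*(p)\le\mu^2+o(1+|\mu|).\tag{B.2}$$

*Proof of Theorem 1(a).* Under the model, $q=p$ and $|U|\le\|\eta\|$. By (A.4) and Lemma 1, $\hat U=O_P(1)$ uniformly, so $\Pr(\hat\pi_t=1)\to1$. By (A.3) and (A.6),
$$|L(\hat\pi_t)-L(1)|\le(G_0+\|\eta\|^2)1\{\hat U>t\},$$
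and the expectation vanishes by uniform integrability.

For any $p\in\mathcal P_n$ and $w=1-\pi\in[0,1]$, we have $\hat p_\pi-p=q-p+wf+wS\varepsilon+(I-wB)\eta$. Therefore
$$\sqrt{R(\pi,p)}+C\ge\max\{\|p-q-wf\|,\ w\sqrt{c_0d}\}.\tag{B.3}$$
In particular $R(0,p)\ge cd$ for large $n$. Proposition 2 then gives
$$\hat\pi_t\|D\|\le\sqrt{L(\hat\pi_t)}+\sqrt{L(0)}=O_P\{\sqrt{R(0,p)}\}.$$
On the other hand, $\|D\|\ge\sqrt{L(1)}-\sqrt{L(0)}$, and $\sqrt{L(1)}=\|p-q\|+O_P(1)=\sqrt{R(1,p)}+O_P(1)$. If $R(0,p)/R(1,p)\to0$, it follows that $\hat\pi_t\to0$ in probability. ∎

*Proof of Theorem 1(b).* Take any sequence $p\in\mathcal P_n$ with $\theta=\theta_p\in\Theta_0$. Put $g=p-q$, so that $f=b+Sg+S(\bar p-p)$. Along a subsequence, one of two cases holds.

Suppose first that $\|g\|/t\to\infty$. If $w\ge1/(2C_0)$, then (B.3) gives $R(\pi,p)\ge cd$ for large $n$. If $w<1/(2C_0)$, then
$$\|g\|\le\|g-wf\|+\|g\|/2+w\sqrt{C_0d}+\omega_n,$$
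so (B.3) gives $\|g\|\le C\{\sqrt{R(\pi,p)}+1\}$. Thus $R^*(p)/t^2\to\infty$, and Proposition 2 yields $R(\hat\pi_t,p)\le\{1+o(1)\}R^*(p)$.

Suppose next that $\|g\|=O(t)$, so that the sequence is local. The score equation at $\theta_p$ gives $\langle\bar g,z\rangle=0$, and hence $\langle\bar g,b\rangle=\langle\bar g,b_2\rangle$. Since $\|g-\bar g\|\le2\omega_n$,
$$|\mu|\le C\{\|g\|\sqrt{\beta_n(\theta)}+\|g\|^2/\sqrt d+\omega_n\}=o(1+\|g\|).$$
By Lemma 3(iii), $\Pr(\hat U>t)\to0$, so (A.6) gives $R(\hat\pi_t,p)\le R(1,p)+o(1)$. By (B.2) and Lemma 3(ii), $R(1,p)\ge c$ and $R^*(p)/R(1,p)\to1$. The conclusion again follows. ∎

*Proof of Theorem 2(a).* By a diagonal argument, it suffices to consider local sequences with $\mu\to\mu_0\in[-\infty,\infty]$.

If $\mu_0=-\infty$, then with probability tending to one $U\le0$ and $\hat U\le t$. On that event $\hat\pi_t=1$ minimizes $L$ over $[0,1]$. By (A.5) and uniform integrability, the regret is at most $o(1)$.

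If $\mu_0>-\infty$, then $\hat U=o_P(\|D\|)$, and Lemma 3 gives
$$\hat s-U=\max(Z_A-t,-\mu)+W+o_P(1).$$
With $w=\mu_+/\sqrt M$, (A.5) gives $(\hat s-U)^2\le G_t+(w\|D\|-U)^2$. This bound is uniformly integrable, because $w\|D\|-U-\mu_--W\to0$ in mean square. By (B.1) and Lemma 3, the regret converges to
$$\mathrm E\{\max(\sqrt\kappa Z-t,-\mu_0)\}^2-(\mu_0)_-^2\le\mathrm E(\sqrt\kappa Z-t)^2=\kappa+t^2 .$$
For model curves $\mu=0$, and $R(1,p)-R^*(p)\to0$ by (B.2). This gives the value of $\ell(\hat\pi_t)$. ∎

## Appendix C: Lower Bounds

We perturb a model curve at random, as in minimax testing (Ingster and Suslina, 2003). The likelihood ratio is then identified from its second moment, a device used for random graphs by Janson (1995).

LEMMA 4: *Let $\theta=\theta_n$ be as in Appendix B, and let $F$ be compatible with $\kappa_F>0$. For each $\alpha\ge0$ and $\tau\in\mathbb R$ there are sets $\mathcal S_n(\alpha,\tau)$ with the following properties.*

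*(i) Every sequence drawn from them is local. If $\alpha=0$, the set is a single model curve. If $F=0$, it is a single curve with $\|p-p_\theta\|=O(1)$.*

*(ii) For a sequence of weights, put*
$$\rho(\alpha)=\sup_\tau\limsup_n\sup_{p\in\mathcal S_n(\alpha,\tau)}\{R(\hat\pi,p)-R^*(p)\}.$$
*Then $\sum_\alpha\lambda(\alpha)\rho(\alpha)\ge\mathcal B(\lambda)$ for every finitely supported prior $\lambda$ on $[0,\infty)$. Here $\mathcal B(\lambda)$ is the Bayes risk, under squared error, for estimating $\alpha\kappa_F$ from one $N(\alpha\kappa_F,\kappa_F)$ observation.*

*Proof. Step 1: the curves.* Put $\theta_\tau=\theta+\tau J^{-1}\langle vz,b\rangle/\sqrt{M_\theta}$, which is $\theta+O(n^{-1/2})$. Let
$$p=p_{\theta_\tau}+\frac{\alpha vb_2}{\sqrt{M_\theta}}+\zeta,$$
where $\zeta$ is a step function with coordinate vector $N(0,\Sigma)$ and $\Sigma=2\alpha VFV/\sqrt{M_\theta}$. Compatibility gives
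$$\|\Sigma\|=O(d^{-1/2}),\quad \mathrm{tr}\,\Sigma=O(\sqrt d),\quad \mathrm{tr}\,\Sigma^2=O(1),\quad \max_j\mathrm{var}\,\zeta(x_j)=O(\sqrt d/n).$$
By a Gaussian union bound and the Markov and Chebyshev inequalities, the following quantities tend to zero in probability, for $i=1,2$ and $H=A,F$:
$$\sup|\zeta|,\quad \frac{\|\zeta\|^2}d,\quad \frac{|\langle\zeta,z_{\theta_\tau}\rangle|}{\sqrt n},\quad \frac{|\langle\zeta,b_i\rangle|}{\sqrt d},\quad \left|\frac{\zeta^TH\zeta}{\sqrt{M_\theta}}-\frac{2\alpha\,\mathrm{tr}(VFVF)}{M_\theta}\right| .$$
The case $H=A$ uses $\mathrm{tr}\{V(A-F)VF\}=o(d)$. Choose $a_n\to0$ such that all these quantities are at most $a_n$ with probability tending to one. Let $\mathcal S_n(\alpha,\tau)$ consist of the curves for which they are, and give it the conditional law of $p$.

On this set $p-p_{\theta_\tau}$ is a uniformly small step function, so $p\in\mathcal P_n$ for large $n$. Property (i) follows. Lemma 3 holds along every sequence from these sets, and therefore uniformly over them.

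*Step 2: the signal.* Since $\langle vb_2,z\rangle=0$ and $\|z_{\theta_\tau}-z\|=O(1)$, inequality (A.2) gives $\theta_p-\theta_\tau=o(n^{-1/2})$. Thus $p-q$ differs from $\zeta+\alpha vb_2/\sqrt{M_\theta}$ by $o(1)$ in norm, and $f$ differs from $b+S\zeta$ by $O(1)$. It follows that
$$\langle p-q,f\rangle=\zeta^TA\zeta+\alpha\langle vb_2,b_2\rangle/\sqrt{M_\theta}+o(\sqrt d),$$
so $\mu\to\alpha\kappa_F$.

Let $T_n$ and $W_n$ be $Z_F$ and $W$ computed with the responses centered at $p_\theta$ instead of $p$. They do not depend on $\alpha$, $\tau$ or $\zeta$. Up to a nonrandom term of norm $o(1)$,
$$g:=\bar p-\bar p_\theta=\zeta+v(\alpha b_2+\tau b_1)/\sqrt{M_\theta}.$$
Using $Q_F(\varepsilon+g)=Q_F(\varepsilon)+2\xi^TFg+g^TFg$, we obtain uniformly on $\mathcal S_n(\alpha,\tau)$
$$T_n=Z_F+\alpha\kappa_F+o_P(1),\qquad W_n=W+\tau\gamma+o(1).\tag{C.1}$$
Under the mixture over $\mathcal S_n(\alpha,\tau)$, the pair $(T_n,W_n)$ therefore converges to independent $N(\alpha\kappa_F,\kappa_F)$ and $N(\tau\gamma,\gamma)$ variables. In this normal family, the likelihood ratio against $\alpha=\tau=0$ is
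$$\Lambda(T,W)=\exp(\alpha T+\tau W-\alpha^2\kappa_F/2-\tau^2\gamma/2).$$

*Step 3: the likelihood ratio.* Let $\Lambda_n$ be the likelihood ratio of the mixture against $p_\theta$. For independent draws $g,g'$ from the conditional law,
$$\mathrm E_\theta\Lambda_n^2=\mathrm E\prod_j\left\{1+\frac{g(x_j)g'(x_j)}{v(x_j)}\right\}^{m_j}\le\mathrm E\exp(g^TV^{-1}g').$$
The right side is at most $1+o(1)$ times the same expectation without conditioning. In that case $V^{-1/2}g\sim N(a,\Gamma)$, where $\Gamma=V^{-1/2}\Sigma V^{-1/2}$, $\|\Gamma\|\to0$, and $|a|^2+\frac12\mathrm{tr}\,\Gamma^2\to\alpha^2\kappa_F+\tau^2\gamma$. The Gaussian integral equals
$$\det(I-\Gamma^2)^{-1/2}\exp\{a^T(I-\Gamma)^{-1}a\}\to\exp(\alpha^2\kappa_F+\tau^2\gamma)=\mathrm E_0\Lambda^2,$$
where $\mathrm E_0$ refers to the centered normal limit.

Fix $N>0$, expand the square below, and evaluate the cross term under the mixture by Step 2. This gives
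$$\limsup_n\mathrm E_\theta[\Lambda_n-\min\{\Lambda(T_n,W_n),N\}]^2\le\mathrm E_0(\Lambda-N)_+^2 .$$
Letting $N\to\infty$ shows that $\Lambda_n-\Lambda(T_n,W_n)\to0$ in probability under $p_\theta$.

*Step 4: the Bayes risk.* We may assume that $\rho$ is finite on the support of $\lambda$. By Lemma 3 and (C.1), $U+W_n\to\alpha\kappa_F+\tau\gamma$ in mean square, and the minimum in (B.1) tends to $\gamma$. Hence the statistic $X_n=\hat s+W_n$ satisfies
$$\limsup_n\sup_{\mathcal S_n(\alpha,\tau)}\mathrm E(X_n-\alpha\kappa_F-\tau\gamma)^2\le\rho(\alpha)+\gamma .$$
Average over $\lambda$ and an independent, finitely supported prior $\lambda'$ for $\tau$. Then
$$\sum_\alpha\lambda(\alpha)\rho(\alpha)+\gamma\ge\liminf_n\mathrm E_\theta\min_y\sum_{\alpha,\tau}\lambda(\alpha)\lambda'(\tau)\Lambda_n^{\alpha,\tau}(y-\alpha\kappa_F-\tau\gamma)^2 .$$
The minimum is a nonnegative continuous function of finitely many likelihood ratios. By Step 3 and Fatou's lemma, the right side is at least the Bayes risk for $\alpha\kappa_F+\tau\gamma$ in the normal family. There the two parameters are independent a posteriori, so this risk is $\mathcal B(\lambda)$ plus the Bayes risk for $\tau\gamma$.

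The supremum of the Bayes risk for a normal mean over finitely supported priors equals the variance, as one sees by discretizing wide normal priors. Taking the supremum over $\lambda'$ thus cancels $\gamma$ and proves (ii). ∎

*Proof of Theorem 1(c).* Along a subsequence, there are $\theta_n$ in a compact subset of the interior with $\beta_n(\theta_n)\to\beta>0$. Apply Lemma 4 with $F=0$, so that $\kappa_F=\beta$. For each $(\alpha,\tau)$, the curve $p$ in the lemma has $\theta_p-\theta_n\to0$ and $R^*(p)\le R(1,p)=O(1)$. A uniformly efficient weight would therefore have $\rho(\alpha)\le0$ for every $\alpha$. This contradicts $\mathcal B(\lambda)>0$ for a prior with two atoms. ∎

*Proof of Theorem 2(b).* Write $r=r(\hat\pi)$ and $\ell=\ell(\hat\pi)$. By Lemma 4(i), $\rho(\alpha)\le r$ for all $\alpha$, and by (B.2), $\rho(0)\le\ell$. Any finitely supported prior can be translated into $[0,\infty)$ without changing its Bayes risk. Thus $\sup_\lambda\mathcal B(\lambda)=\kappa_F$, and $r\ge\kappa_F$.

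Now let $r$ be finite. Put $y=\sqrt{2\log(2u)}$ and $\Omega=\exp(u/2+2y\sqrt u)$. Take the prior with odds $\Omega:1$ on the points $0$ and $\sqrt{u/\kappa_F}$. Multiplying the inequality of Lemma 4 by $1+\Omega$ gives
$$\Omega\ell+r\ge\kappa_Fu\,\mathrm E\frac{\Omega}{\Omega+\exp(\sqrt uZ+u/2)}\ge\kappa_Fu\{1-\Pr(Z>y)-e^{-y\sqrt u}\}.$$
Since $\sqrt u\ge y/2$, each subtracted term is at most $e^{-y^2/2}=1/(2u)$. The right side is therefore at least $\kappa_F(u-1)=r+\kappa_F$. Hence $\ell\ge\kappa_F/\Omega$, which is the stated bound. ∎
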